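# Least-Squares Subspace Clustering Without Angle Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares regression (LSR) clusters points lying on a union of subspaces by regressing each point on all the others. Its classical guarantee requires independent subspaces, while guarantees for other methods at a linear sample size restrict the angles between the subspaces. We analyze LSR for a fixed number of arbitrary subspaces carrying Gaussian points with arbitrary unknown covariances. A recursive spectral method clusters all $N$ points exactly, with $(1+\varepsilon)d$ points per $d$-dimensional subspace, once every two subspaces differ in $C\sqrt N\log N$ dimensions. The angles play no role. For two subspaces we locate the sharp threshold. With $n$ isotropic points on each, the leading eigenvector of the centered affinity matrix correlates with the labels exactly when the intersection has codimension above $d\sqrt n/(2n-d)$ in each subspace. We also prove a low-degree lower bound within a factor of two of this threshold. The main technical step shows that the centered entrywise square of a random projection has a semicircular spectrum with no outlier above it.

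## 1 Introduction

Subspace clustering is the task of grouping unlabeled points according to the linear subspaces that contain them. It is a standard model in motion segmentation and face clustering. Many of its most successful algorithms are self-expressive: they predict each point from the remaining ones, and then apply spectral clustering to the regression coefficients (Elhamifar and Vidal, 2013).

The simplest example is the LSR method of Lu et al. (2012), which takes the coefficients of smallest Euclidean norm. If the subspaces are independent, meaning that their sum is direct, the coefficient matrix is block diagonal. Independence fails as soon as the dimensions add up to more than the ambient dimension. The matrix is then typically dense, and to our knowledge no clustering guarantee is known for it.

Sparse and greedy methods have guarantees for dependent subspaces, under a bound on their *affinity*, the root mean square cosine of the principal angles. When the sample size is proportional to the subspace dimension, these guarantees for fixed subspaces need the affinity to tend to zero (Soltanolkotabi and Candès, 2012; Park et al., 2014; Heckel and Bölcskei, 2015). Two questions remain. *Does LSR identify the clusters when the subspaces are dependent? How much can subspaces overlap and still be clustered efficiently from a linear number of points?*

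We answer both for Gaussian data. **Our main contributions** are:

- **Exact clustering without angles.** Recursive spectral clustering of the LSR coefficients makes no errors if any two subspaces differ in $C\sqrt N\log N$ dimensions (Theorem 1). The affinity may be arbitrarily close to one, and the covariances arbitrarily ill-conditioned.
- **A sharp phase transition.** For two balanced clusters, we compute the limiting correlation between the leading eigenvector and the labels, for all covariances (Theorem 2). The proof needs the upper spectral edge of the entrywise square of a random projection (Proposition 1).
- **A lower bound of the same order.** Below a constant multiple of $\sqrt N$ differing dimensions, polynomials of degree $o(\sqrt N/\log N)$ cannot separate the data from a single Gaussian (Theorem 3).

**Further Related Works:** The projection onto the row space of the data is the shape interaction matrix of Costeira and Kanade (1998). It also solves noiseless low-rank representation (Liu et al., 2013). Like LSR, it is block diagonal for independent subspaces. Algebraic methods need no angle condition, but their sample size grows like the ambient dimension raised to the number of subspaces (Vidal et al., 2005).

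The closest spectral results concern kernels of raw inner products. Li and Gu (2021) obtain a small error fraction for two isotropic subspaces whose affinity is not too close to one. Kammoun and Couillet (2023) find a phase transition for bounded covariances whose squared Frobenius distance is of order $\sqrt N$. Both conditions fail when the angles are small enough. Spectral edges of such kernels were studied by Fan and Montanari (2019).

Affine-invariant clustering of Gaussian mixtures is possible under much smaller separation than ours, with at least quadratically many samples (Bakshi et al., 2020; Diakonikolas et al., 2023). The latter work uses recursive whitening and quadratic features, as our algorithm implicitly does. Davis et al. (2021) use the row-space projection for mixtures separated in their means.

Wortsman et al. (2026) study the LSR matrix with features, rather than points, regressed on one another. They show that its diagonal normalization can be replaced by a deterministic one, a step we use in Appendix D. Their spectral results concern the matrix itself and do not cover its entrywise square.

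**Notation:** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\odot$ for the entrywise product. The matrix $M^\circ$ is $M$ with its diagonal set to zero. We set $D_v=\mathrm{diag}(v)$ and $\Pi=I-\mathbf 1\mathbf 1^\top/N$. *With high probability* means with probability $1-O(N^{-L})$ for any fixed $L$, where the constants $c,C$ may depend on $L$. We write $\xi\prec a$ or $\xi=O_\prec(a)$ if $|\xi|\le(\log N)^Ca$ with high probability. For matrices this refers to the operator norm.

## 2 Setting

Let $I_1,\dots,I_K$ be an unknown partition of $[N]$, with $n_k=|I_k|$. We observe independent points $x_i\sim\mathcal N(0,\Sigma_k)$ for $i\in I_k$, collected as the columns of $X$. The unknown covariance $\Sigma_k$ has range $V_k$, of dimension $d_k$. We assume throughout that, for a fixed $\varepsilon>0$,

$$
n_k\ge\varepsilon N,\qquad 1\le d_k\le(1-\varepsilon)n_k. \tag{2.1}
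$$

At least $d_k$ points are needed to span $V_k$, so the second condition is nearly minimal. We identify $V_1+\dots+V_K$ with $\mathbb R^D$.

The LSR matrix and its affinity matrix are

$$
\hat C=\arg\min\{\|C\|_F:\ X=XC,\ \mathrm{diag}(C)=0\},\qquad W=\hat C\odot\hat C^\top .
$$

The law of the data is unchanged when the sign of one point is flipped. The labels are therefore carried by the magnitudes of the coefficients, which $W$ records. Implementations often use $|\hat C_{ij}|+|\hat C_{ji}|$; our results are for the product.

**Remark 1.** In the usual semi-random model, the points are uniform on the unit spheres of subspaces of a known dimension $d$. Multiplying them by independent $\chi_d$ variables gives our model, with $\Sigma_k$ the orthogonal projection onto $V_k$. We call this the *isotropic* case.

The number of dimensions in which two subspaces differ is

$$
r_{kl}=\dim(V_k+V_l)-\dim(V_k\cap V_l).
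$$

Our theorems use a finer quantity. With inverses taken on $V_k+V_l$, let

$$
T_{kl}=(\Sigma_k+\Sigma_l)^{-1/2}(\Sigma_k-\Sigma_l)(\Sigma_k+\Sigma_l)^{-1/2},\qquad R_{kl}=\operatorname{Tr}T_{kl}^2 .
$$

The eigenvalues of $T_{kl}$ lie in $[-1,1]$ and are unchanged by invertible linear maps of the data. The eigenvalue $-1$ has multiplicity $\dim(V_k+V_l)-d_k$, and $+1$ has multiplicity $\dim(V_k+V_l)-d_l$. Hence

$$
R_{kl}\ge r_{kl}. \tag{2.2}
$$

Equality holds in the isotropic case, where $\Sigma_k-\Sigma_l$ vanishes on $V_k\cap V_l$.

## 3 Main Results

All $N$ regressions can be read from one matrix. Let $S=XX^\top$, let $P=X^\top S^{-1}X$ be the projection onto the row space of $X$, and let $Q=I-P$.

**Lemma 1.** Almost surely,

$$
\hat C=I-Q\Lambda,\qquad W=\Lambda(P^\circ\odot P^\circ)\Lambda,\qquad\text{where }\Lambda=[\mathrm{diag}(Q)]^{-1}.
$$

If $i\ne j$ and $S_{ij}=S-x_ix_i^\top-x_jx_j^\top$ is invertible, then

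$$
W_{ij}=\frac{(x_i^\top S_{ij}^{-1}x_j)^2}{(1+x_i^\top S_{ij}^{-1}x_i)(1+x_j^\top S_{ij}^{-1}x_j)}. \tag{3.1}
$$

The first identity is the ridgeless form of the solution in Lu et al. (2012). The proof is in Appendix A. Since $W$ depends only on the row space, it is invariant under invertible linear maps of the points. This is why angles do not appear below.

### 3.1 Exact clustering

Fix a threshold $\kappa>0$ and run the following procedure, starting from $J=[N]$.

1. Compute $W$ using only the points in $J$.
2. For $i\in J$, let $\psi_i$ be the vector with entries $\lambda v_i$, where $(\lambda,v)$ runs over the orthonormal eigenpairs of $W$ with $|\lambda|\ge\kappa$.
3. Join $i$ and $j$ if $|\psi_i-\psi_j|\le\kappa/\sqrt N$.
4. If this graph is connected, output $J$ as a cluster. Otherwise repeat on each connected component.

**Theorem 1 (Exact clustering).** There are constants $C_0,C_1$, depending only on $\varepsilon$, with the following property. If $\kappa=C_0\log N/\sqrt N$ and

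$$
\min_{k\ne l}R_{kl}\ge C_1\sqrt N\log N,
$$

then the procedure outputs exactly $I_1,\dots,I_K$ with probability $1-O(N^{-10})$. In particular, this holds for all covariances if $\min_{k\ne l}r_{kl}\ge C_1\sqrt N\log N$.

The proof is in Appendix B. The procedure is given neither $K$ nor the dimensions, and on success it makes at most $2K-1$ calls. The recursion is needed because two clusters can look alike in the presence of the others and separate only once those are removed.

### 3.2 The phase transition

To find the exact threshold, we first describe the affinity matrix when there are no clusters.

**Proposition 1.** Let $P$ be a uniformly random projection of rank $D$ in $\mathbb R^N$, where $\tau=D/N$ stays bounded away from $0$ and $1$. Put

$$
A=P-\tau I,\qquad s=\tau(1-\tau),\qquad H=\frac{\sqrt{N/2}}{s}\,\Pi(A\odot A)\Pi .
$$

Then $\lambda_{\max}(H)\to2$ in probability. For any deterministic unit vectors $u\perp\mathbf 1$, the spectral measure of $H$ at $u$ converges weakly, in probability, to the semicircle law on $[-2,2]$.

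The entries of $H$ are dependent, and $H$ is not a kernel matrix of independent vectors. Appendix C proves the proposition by integration by parts on the orthogonal group.

Two clusters add a rank-one term to this matrix, which produces a Baik–Ben Arous–Péché (BBP) transition (Baik et al., 2005).

**Theorem 2 (Sharp threshold).** Let $K=2$ and $n_1=n_2=N/2$, with labels $z\in\{\pm1\}^N$, and let $N/D\to\alpha\in(1,\infty)$. Write $T=T_{12}$ and suppose that

$$
\frac{\alpha-1}{\sqrt{2N}}\left(\operatorname{Tr}T^2-\frac{(\operatorname{Tr}T)^2}{N}\right)\to\theta\in[0,\infty].
$$

Let $\hat v$ be a unit eigenvector for the largest eigenvalue of $\Pi W\Pi$. Then, in probability,

$$
\frac{\langle\hat v,z\rangle^2}{N}\to\begin{cases}1-\theta^{-2}&\text{if }\theta>1,\\0&\text{if }\theta\le1.\end{cases}
$$

If $\theta<\infty$, then $(\alpha-1)\sqrt{N/2}\,\lambda_{\max}(\Pi W\Pi)$ converges to $\theta+\theta^{-1}$ in the first case and to $2$ in the second.

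The proof is in Appendix D. At finite $\theta$, the mean weights within and between clusters agree to leading order. The method thus succeeds far from the regime of block-diagonal affinities. Note also that finite $\theta$ forces $d_k=D-O(\sqrt N)$, so that (2.1) gives $\alpha>2$.

### 3.3 A low-degree lower bound

Let $r$ be a positive even integer, and let $T$ be a uniformly rotated copy of $\mathrm{diag}(I_{r/2},-I_{r/2},0)\in\mathbb R^{D\times D}$. Under $\mathbb P_1$, draw independent uniform signs $z_i$ and points $x_i\sim\mathcal N(0,I+z_iT)$. These lie on two subspaces with $r_{12}=r$. Under $\mathbb P_0$, the points are independent standard Gaussians.

**Theorem 3.** Suppose that $N/D\to\alpha\in(1,\infty)$ and $\limsup\alpha r/\sqrt{2N}<1$. For every $k=o(\sqrt N/\log N)$,

$$
\sup_{\deg f\le k}\frac{\mathbb E_1f(X)}{\sqrt{\mathbb E_0f(X)^2}}=O(1).
$$

The proof is in Appendix E. When $\alpha>2$, exact clustering distinguishes the two laws, because only under $\mathbb P_1$ does a proper subspace contain half of the points. For these covariances, Theorem 2 puts the LSR threshold at $r=\sqrt{2N}/(\alpha-1)$. This exceeds the lower bound by the factor $\alpha/(\alpha-1)<2$.

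**Remark 2.** Low-degree bounds are standard evidence of computational hardness (Kunisky et al., 2019). They do not exclude all efficient algorithms. In particular, they do not cover lattice methods for noiseless data (Zadik et al., 2022).

## 4 Case Studies

### 4.1 Nearly coincident subspaces

Among all covariances on two given subspaces, the isotropic ones are asymptotically the hardest for LSR.

**Corollary 1.** Let $K=2$, $n_1=n_2$ and $N/D\to\alpha\in(1,\infty)$, and suppose that $(\alpha-1)r_{12}/\sqrt{2N}\to\theta_0$. For arbitrary covariances,

$$
\langle\hat v,z\rangle^2/N\ge(1-\theta_0^{-2})_+-o_{\mathbb P}(1).
$$

In the isotropic case the left side converges to $(1-\theta_0^{-2})_+$.

For example, take two $d$-dimensional subspaces that meet in dimension $d-q$, with $n$ isotropic points on each and $n/d$ tending to a limit in $(1,\infty)$. Then $r_{12}=2q$, and the transition occurs at

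$$
q_\star=\frac{d\sqrt n}{2n-d},
$$

whatever the $q$ nonzero principal angles are. As $n/d$ approaches $1$, the ratio $q_\star/\sqrt d$ approaches $1$.

### 4.2 Random subspaces

Take a fixed number of independent uniform $d$-dimensional subspaces of $\mathbb R^m$, with $n$ points on each, where $(1+\varepsilon)d\le n\le d/\varepsilon$. Almost surely $r_{kl}=2\min(d,m-d)$. For large $d$, Theorem 1 gives exact clustering whenever

$$
m-d\ge C\sqrt d\log d .
$$

At these sample sizes, the guarantee for sparse subspace clustering requires $d\lesssim m/\log N$ (Soltanolkotabi and Candès, 2012). The guarantee of Park et al. (2014) requires $d/m$ to be below a constant and $n/d$ to be large.

### 4.3 Noisy subspaces

Add noise $\mathcal N(0,\sigma^2I_D)$ to isotropic points on two subspaces of equal dimension with principal angles $\phi_j$. The covariances now have full rank, so (2.1) reads $D\le(1-\varepsilon)n_k$.

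In the $j$th principal plane, $\Sigma_1+\Sigma_2$ is diagonal with entries $1\pm\cos\phi_j+2\sigma^2$, and $\Sigma_1-\Sigma_2$ is off-diagonal with entry $\sin\phi_j$. Hence $\operatorname{Tr}T=0$ and

$$
R_{12}=2\sum_j\frac{\sin^2\phi_j}{\sin^2\phi_j+4\sigma^2(1+\sigma^2)}.
$$

An angle therefore counts fully once it is well above the noise level. If $\sum_j\sin^2\phi_j\sim aD$ with $a>0$, Theorem 2 places the transition at $\sigma^4\sim a(\alpha-1)\sqrt{D/(8\alpha)}$.

## 5 Conclusion

LSR clusters dependent subspaces from nearly the minimum number of points, with no condition on their angles. It needs the subspaces to differ in about $\sqrt N$ dimensions, and low-degree polynomials cannot improve this order. Our proofs use Gaussian points and a bounded number of clusters. We leave open whether the logarithm in Theorem 1 can be removed, and whether the factor $\alpha/(\alpha-1)$ between Theorems 2 and 3 can be closed.

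## Appendix A: Preliminaries

By linear invariance, we assume in Appendices A–D that $\sum_k\Sigma_k=KI_D$. We write $x_i=\Sigma_k^{1/2}g_i$ with $g_i$ standard Gaussian.

We use the following standard facts.

- The singular values of a $d\times n$ standard Gaussian matrix, $d\le n$, lie within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).
- A $1$-Lipschitz function is sub-Gaussian at scale $1$ under the standard Gaussian measure, and at scale $C/\sqrt n$ on $SO(n)$. The Poincaré constant of $SO(n)$ is at most $C/n$ (Meckes, 2019).
- For symmetric matrices, $\|f(M)-f(M')\|_F\le\mathrm{Lip}(f)\|M-M'\|_F$.

High-probability bounds pass to expectations for polynomially bounded variables. We use this without further comment.

### A.1 Proof of Lemma 1

A vector $c$ is feasible for column $j$ exactly when $e_j-c$ lies in $\ker X$ and has $j$th entry $1$. Such vectors exist almost surely because $n_k>d_k$. Since $|e_j-c|^2=1+|c|^2$, we want the shortest one, which is $Qe_j/Q_{jj}$. This gives the formulas for $\hat C$ and $W$.

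Let $a=[x_i\ x_j]^\top S_{ij}^{-1}[x_i\ x_j]$. By the Woodbury identity, the $\{i,j\}$ block of $Q$ is $(I_2+a)^{-1}$. Substituting into $W_{ij}=Q_{ij}^2/(Q_{ii}Q_{jj})$ gives (3.1). The same identity gives

$$
|P_{ij}|\le|a_{12}|,\qquad Q_{ii}\ge(1+a_{11})^{-1}. \tag{A.1}
$$

∎

### A.2 Concentration

**Lemma A.1.** Let $\eta=C\sqrt{\log N/N}$. There is an event $\mathcal G$ of high probability on which, for all $i\ne j$,

$$
cNI\preceq S_{ij}\preceq S\preceq CNI,\qquad Q_{ii}\ge c,\qquad |P_{ij}|\le\eta,\qquad |P_{ii}-\mathbb EP_{ii}|\le\eta .
$$

Call a polynomially bounded function $F(P)\in\mathbb R^{N\times N}$ *$\ell$-regular*, where $\ell\ge N^{-2}$, if $\|F(P)-F(P')\|_F\le\ell\|P-P'\|_F$ for all $P,P'$ arising from $\mathcal G$. For such $F$ and deterministic unit vectors $u,v$, with high probability,

$$
|u^\top(F-\mathbb EF)v|\le C\ell\sqrt{\log N/N},\qquad \|F-\mathbb EF\|\le C\ell. \tag{A.2}
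$$

The matrices $U=P^\circ\odot P^\circ$ and $W$ are $C\eta$-regular.

*Proof.* By (2.1), the scatter matrix of cluster $k$, with any two points removed or none, lies between $cN\Sigma_k$ and $CN\Sigma_k$ with probability $1-e^{-cN}$. Summing over $k$ gives the first bound. Conditionally on all points except $x_i$, the variable $a_{12}$ is Gaussian, with variance $O(1/N)$ with high probability. The next two bounds follow from (A.1).

Since $PQ'=X^\top S^{-1}(X-X')Q'$, the first bound implies

$$
\|P-P'\|_F=\sqrt2\,\|PQ'\|_F\le CN^{-1/2}\|X-X'\|_F. \tag{A.3}
$$

Thus $F$ is $C\ell/\sqrt N$-Lipschitz in $(g_i)$ on $\mathcal G$. Extend it to all inputs by Kirszbraun's theorem, and project the extension onto a ball of polynomial radius containing the range of $F$. This changes the mean by a negligible amount. Gaussian concentration gives the first part of (A.2). A union bound over two nets of size $9^N$ gives the second.

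For $F=P$ this argument needs only the bound on $S$. It therefore also proves the bound on $P_{ii}$.

Finally, $U$ is $2\eta$-regular and its rows have norm at most $\eta$ on $\mathcal G$. Since $W=\Lambda U\Lambda$ and $Q_{ii}\ge c$, the matrix $W$ is $C\eta$-regular. It is bounded because $0\le W_{ij}\le1$. ∎

### A.3 The mean affinity

For distinct $i\in I_k$ and $j\in I_l$, the mean $w_{kl}=\mathbb EW_{ij}$ depends only on $k$ and $l$. Define

$$
c_k=\frac1{1+\operatorname{Tr}(\Sigma_kS^{-1})},\qquad M_k=c_k\,S^{-1/2}\Sigma_kS^{-1/2}.
$$

Note that $M_k\succeq0$ and $\operatorname{Tr}M_k\le1$.

**Lemma A.2.** We have $w_{kl}=\mathbb E\operatorname{Tr}(M_kM_l)+O(N^{-2})=O(N^{-1})$. Moreover,

$$
\max_{k,l}\,(w_{kk}+w_{ll}-2w_{kl})\ge\frac{c\max_{k,l}R_{kl}-C}{N^2}. \tag{A.4}
$$

*Proof.* Condition on $S_{ij}$, which we may assume satisfies $S_{ij}\succeq cNI$. Then $y_i=S_{ij}^{-1/2}x_i$ is Gaussian with a covariance $B$ of norm $O(1/N)$. By (3.1), $W_{ij}$ is the trace inner product of the independent matrices $y_iy_i^\top/(1+|y_i|^2)$ and $y_jy_j^\top/(1+|y_j|^2)$.

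The mean of the first matrix is diagonal in an eigenbasis of $B$. Size-biasing a $\chi^2_1$ variable gives a $\chi_3^2$ variable, so the entry corresponding to an eigenvalue $b$ is

$$
b\,\mathbb E\frac1{1+|y_i|^2+b\chi_2^2}=\frac{b}{1+\operatorname{Tr}B}\,\bigl(1+O(N^{-1})\bigr).
$$

The last step is a second-order Taylor expansion, using $\mathrm{Var}|y_i|^2=O(1/N)$. This proves the first claim with $S_{ij}$ in place of $S$.

The matrix $S_{ij}^{-1}-S^{-1}$ has rank at most two and norm $O(1/N)$. Restoring $S$ thus changes $\operatorname{Tr}(\Sigma_kS^{-1})$ by $O(N^{-1})$ and $\operatorname{Tr}(\Sigma_kS^{-1}\Sigma_lS^{-1})$ by $O(N^{-2})$. The first claim follows.

For (A.4), work on $\mathcal G$, where $c\le c_k\le1$. Let

$$
\delta=\max_{k,l}\|c_k\Sigma_k-c_l\Sigma_l\|_F\le CN\max_{k,l}\|M_k-M_l\|_F .
$$

Since $1-c_k=\operatorname{Tr}(c_k\Sigma_kS^{-1})$, we have $|c_k-c_l|\le C\delta/\sqrt N$. Hence $\|\Sigma_k-\Sigma_l\|_F\le C\delta$, and averaging over $l$ gives $\|\Sigma_k-I\|_F\le C\delta$.

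It follows that $\Sigma_k+\Sigma_l$ has at most $C\delta^2$ eigenvalues below $1$. The compression of $T_{kl}$ to its other eigenspaces has Frobenius norm at most $C\delta$. The remainder of $T_{kl}$ has rank at most $C\delta^2$ and norm at most $2$. So $R_{kl}\le C\delta^2$. Taking expectations and using the first claim proves (A.4). ∎

## Appendix B: Exact Clustering – Proof of Theorem 1

Every union of clusters is itself an instance of the model, with between $\varepsilon N$ and $N$ points. There are at most $2^K$ such unions, and $K\le1/\varepsilon$. It therefore suffices to prove two claims for one instance: each cluster is a clique of the graph, and the graph is disconnected if there are at least two clusters.

Let $\bar W$ have entry $w_{kl}$ on all of $I_k\times I_l$, including the diagonal, and put $E=W-\bar W$. By Lemmas A.1 and A.2, with high probability $\|E\|\le C\eta\le\kappa/2$. Since $\bar W$ has rank at most $K$, at most $K$ eigenvalues of $W$ satisfy $|\lambda|\ge\kappa$.

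**Clusters are cliques.** Fix $i,j$ in the same cluster, and let $u_k=\mathbf 1_{I_k}/\sqrt{n_k}$. Let $f_p(x)$ be the $p$th power of $2x/\kappa$ after clipping to $[-1,1]$. The matrix $f_p(E)$ is $Cp\eta/\kappa$-regular. Exchanging $x_i$ and $x_j$ shows that $(e_i-e_j)^\top f_p(E)u_k$ has mean zero. By (A.2), with high probability,

$$
|(e_i-e_j)^\top E^pu_k|\le Cp\,(\kappa/2)^{p-1}\frac{\log N}{N}
$$

simultaneously for all such $i,j$, all $k$, and $1\le p\le N$.

Let $(\lambda,v)$ be an eigenpair with $|\lambda|\ge\kappa$. The vector $u=\bar Wv=(\lambda-E)v$ is constant on clusters and has norm at most $2|\lambda|$. Also $\lambda v=\sum_{p\ge0}\lambda^{-p}E^pu$. The term $p=0$ is equal at $i$ and $j$, and the terms $p>N$ are exponentially small. Thus

$$
|\lambda v_i-\lambda v_j|\le C\frac{\log N}N\sum_{p\ge1}p\,2^{1-p}.
$$

The constant does not depend on $C_0$. For $C_0$ large enough, $|\psi_i-\psi_j|\le\kappa/\sqrt N$.

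**The graph is disconnected.** Suppose it is connected. Since it is covered by $K$ cliques, all the $\psi_i$ lie within $2K\kappa/\sqrt N$ of one another. Let $\hat W=\sum_{|\lambda|\ge\kappa}\lambda vv^\top$. Then $|\hat W(e_i-e_j)|=|\psi_i-\psi_j|$, so $\|\hat W\Pi\|_F\le2K\kappa$. Therefore $\|\bar W\Pi\|\le(2K+2)\kappa$.

The vector $y=\mathbf 1_{I_k}/n_k-\mathbf 1_{I_l}/n_l$ is orthogonal to $\mathbf 1$, so

$$
w_{kk}+w_{ll}-2w_{kl}=y^\top\bar Wy\le C\kappa/N .
$$

By (A.4), $\max R_{kl}\le CC_0\sqrt N\log N$. This contradicts the hypothesis when $C_1$ is large. ∎

## Appendix C: The Square of a Random Projection – Proof of Proposition 1

Realize $P$ as the row-space projection of a standard Gaussian matrix, so that Lemma A.1 applies with $K=1$. The matrix $A\odot A$ is $2\eta$-regular. By exchangeability, its mean is a multiple of $\mathbf 1\mathbf 1^\top$ plus $O_\prec(N^{-1})I$. Therefore

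$$
\max_{i,j}|A_{ij}|\prec N^{-1/2},\qquad\|(A\odot A)\Pi\|\prec N^{-1/2},\qquad\|H\|\prec1, \tag{C.1}
$$

and $H$ is $C\sqrt{\log N}$-regular.

Let $(\lambda_\beta,v_\beta)$ be the $N-1$ eigenpairs of $H$ on $\mathbf 1^\perp$. Let $\nu$ be the mean empirical distribution of these eigenvalues.

### C.1 Integration by parts

We follow the method of loop equations (see Pastur and Shcherbina, 2011). For $a<b$, let $\Omega_{ab}=e_ae_b^\top-e_be_a^\top$. Let $\partial_{ab}$ be the derivative along the corresponding rotation, so that $\partial_{ab}P=[\Omega_{ab},P]$, and put $\mathcal L=\sum_{a<b}\partial_{ab}^2$.

We have $\sum\Omega_{ab}^2=-(N-1)I$ and $\sum\Omega_{ab}P\Omega_{ab}=P-DI$. For symmetric $M$, we also have $\operatorname{Tr}(M\partial_{ab}P)=-2[P,M]_{ab}$. These identities give

$$
\mathcal LA=-2NA,\qquad\sum_{a<b}\bigl(\operatorname{Tr}(M\partial_{ab}P)\bigr)^2=4\|PMQ\|_F^2. \tag{C.2}
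$$

Consequently $\mathcal L(A\odot A)=-4N\,A\odot A+2\Gamma$, where

$$
\Gamma_{ij}=P_{ii}Q_{jj}+P_{jj}Q_{ii}+2P_{ij}Q_{ij}.
$$

With $p=(A_{ii})_i$, we get $\Pi\Gamma\Pi=-2pp^\top+2\Pi(P\odot Q)\Pi=O_\prec(1)$. Thus $-\mathcal LH/(4N)=H+E_0$ with $E_0=O_\prec(N^{-1/2})$.

For $v,w\perp\mathbf 1$, (C.2) gives

$$
\gamma(v,w):=\frac1{4N}\sum_{a<b}(v^\top\partial_{ab}H\,w)^2=\frac1{2s^2}\bigl\|P(D_vAD_w+D_wAD_v)Q\bigr\|_F^2 .
$$

Let $\varphi$ be $C^1$, with divided difference $\varphi[x,y]=(\varphi(x)-\varphi(y))/(x-y)$. Rotation invariance lets us integrate each $\partial_{ab}$ by parts. Differentiating $\varphi(H)$ in the eigenbasis then yields

$$
\mathbb E\sum_\beta(\lambda_\beta+v_\beta^\top E_0v_\beta)\,\varphi(\lambda_\beta)=\mathbb E\sum_{\beta,\beta'}\varphi[\lambda_\beta,\lambda_{\beta'}]\,\gamma(v_\beta,v_{\beta'}). \tag{C.3}
$$

The next lemma shows that $\gamma$ acts like the constant $1/N$. It is uniform in $v$, so it also applies to the eigenvector of a possible outlier.

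**Lemma C.1.** Uniformly over deterministic $f$ with $\sup|f|+\mathrm{Lip}(f)\le1$,

$$
\sup_{v\perp\mathbf 1,\ |v|=1}\Bigl|\sum_\beta f(\lambda_\beta)\gamma(v,v_\beta)-\int f\,d\nu\Bigr|\prec N^{-1/2}.
$$

*Proof.* Put $F=\Pi f(H)\Pi$ and $\bar f=\int f\,d\nu$. Exchangeability gives $\mathbb EF=\bar f\,\Pi$. By (A.2),

$$
\max_{i,j}|F_{ij}-\bar f\delta_{ij}|\prec N^{-1/2}. \tag{C.4}
$$

Expanding the square shows that $2s^2\sum_\beta f(\lambda_\beta)\gamma(v,v_\beta)$ equals

$$
v^\top\bigl[P\odot(A(Q\odot F)A)\bigr]v+v^\top\bigl[Q\odot(A(P\odot F)A)\bigr]v+2\sum_{i,j}F_{ij}(AD_vP)_{ij}(AD_vQ)_{ji}.
$$

*First term.* Write $Q\odot F=(1-\tau)\bar fI+E_1$ and $Y=AE_1A$. By (C.1) and (C.4), $\|Y\|_F\le\|E_1\|_F\prec1$. Hence $\mathbb EY_{jj}=\mathbb E\operatorname{Tr}Y/N\prec N^{-1/2}$. The matrix $Y$ is $C\sqrt{\log N}$-regular, so (A.2) gives $\max_j|Y_{jj}|\prec N^{-1/2}$. Therefore

$$
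|v^\top(P\odot Y)v|\le\tau\max_j|Y_{jj}|+\max_{i,j}|A_{ij}|\,\|Y\|_F\prec N^{-1/2}.
$$

Next, $A^2=sI+(1-2\tau)A$, and $|(P\odot A)v|\prec N^{-1/2}$ by (C.1). So $v^\top(P\odot A^2)v=s\tau+O_\prec(N^{-1/2})$. The first term is thus $s^2\bar f+O_\prec(N^{-1/2})$.

*Second term.* Exchanging $P$ and $Q$ gives the same estimate.

*Third term.* Both $AD_vP$ and $AD_vQ$ have Frobenius norm at most $1$. By (C.4), replacing $F$ by $\bar fI$ costs $O_\prec(N^{-1/2})$. The diagonal of $AD_vP$ is the vector $(P\odot A)v$, so what remains is also $O_\prec(N^{-1/2})$. ∎

### C.2 The bulk

Let $\zeta=x+\mathrm iy$ with $N^{-1/20}\le y\le1$, and let $m=\int(\lambda-\zeta)^{-1}d\nu(\lambda)$. Apply (C.3) to $\varphi(\lambda)=(\lambda-\zeta)^{-1}$, whose divided difference is $-\varphi(\lambda)\varphi(\lambda')$. Lemma C.1 gives

$$
|1+\zeta m+m^2|\prec N^{-1/2}y^{-3}.
$$

One root of this quadratic is the Stieltjes transform $m_{\rm sc}(\zeta)$ of the semicircle law. The other has imaginary part at most $-y$, whereas $\operatorname{Im}m>0$. Hence $|m-m_{\rm sc}|\prec N^{-1/2}y^{-4}$, and $\nu$ converges to the semicircle law.

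For a deterministic unit vector $u\perp\mathbf 1$ and a bounded Lipschitz $f$, (A.2) gives $u^\top f(H)u=\int f\,d\nu+O_\prec(N^{-1/2})$. This proves the claim about spectral measures.

Now fix $\rho_0>2$ and take $y=N^{-1/20}$. For $x\ge\rho_0$ we have $\nu([x-y,x+y])\le2y\operatorname{Im}m\le Cy^2$. Since $\|H\|\prec1$, summing over intervals gives

$$
\nu([\rho_0,\infty))\prec N^{-1/20}. \tag{C.5}
$$

### C.3 The edge

Fix $2<\rho_0<\rho_1<\rho$ and let $\varphi(x)=(x-\rho)_+^{30}$. Let $f_1(y)=1/(\rho-\min(y,\rho_1))$. Let $f_2$ be a Lipschitz function with values in $[0,1]$ that equals $0$ below $\rho_0$ and $1$ above $\rho_1$. For $y\le x$,

$$
0\le\varphi[x,y]\le\varphi(x)f_1(y)+\varphi'(x)f_2(y).
$$

Indeed, only $x>\rho$ matters. If $y\le\rho_1$, then $\varphi[x,y]=\varphi(x)/(x-y)$. If $y>\rho_1$, convexity gives $\varphi[x,y]\le\varphi'(x)$.

By the semicircle law, $2\int f_1\,d\nu\to\rho-\sqrt{\rho^2-4}$. By (C.5), $\int f_2\,d\nu\prec N^{-1/20}$.

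Put $\Phi=\mathbb E\sum_\beta\varphi(\lambda_\beta)$. Since $\gamma$ is symmetric and nonnegative, the right side of (C.3) is at most twice the sum over pairs with $\lambda_{\beta'}\le\lambda_\beta$. Applying Lemma C.1 to $f_1$ and $f_2$ gives

$$
(\rho-o(1))\,\Phi\le\bigl(\rho-\sqrt{\rho^2-4}+o(1)\bigr)\Phi+N^{-1/25}\,\mathbb E\sum_\beta(\lambda_\beta-\rho)_+^{29}+o(1).
$$

By Hölder's inequality, the last expectation is at most $N^{1/30}\Phi^{29/30}$. Hence $c\,\Phi\le N^{-1/150}\Phi^{29/30}+o(1)$, which forces $\Phi\to0$.

As $\rho>2$ was arbitrary, $\lambda_{\max}(H)\le2+o_{\mathbb P}(1)$. The matching lower bound follows from the convergence of the spectral measure. ∎

## Appendix D: BBP Transition – Proof of Theorem 2

Choose coordinates in which $\Sigma_1=I+T$ and $\Sigma_2=I-T$, with $T=\mathrm{diag}(t_1,\dots,t_D)$. Take $z=1$ on $I_1$. Write

$$
\tau=D/N,\qquad u=z/\sqrt N,\qquad R=\operatorname{Tr}T^2,\qquad R_\star=R-(\operatorname{Tr}T)^2/N .
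$$

By Cauchy–Schwarz, $(1-\tau)R\le R_\star\le R$. Lemma A.2 gives

$$
\Pi(\mathbb EW)\Pi=\mu\,uu^\top+O(N^{-1}),\qquad\mu=\tfrac N4\,\mathbb E\|M_1-M_2\|_F^2. \tag{D.1}
$$

Passing to subsequences, we treat two cases. If $R>N^{2/3}$, then $\theta=\infty$. By (A.4), $\mu\ge cN^{-1/3}$, while $\|W-\mathbb EW\|\le C\eta$. So $\langle\hat v,u\rangle^2\to1$.

From now on assume $R\le N^{2/3}$. Let $X_0=[g_1\ \cdots\ g_N]$, and define $P_0$ and $U_0$ from $X_0$. Since $|\sqrt{1+t}-1|\le|t|$, we have $\|X-X_0\|_F\le\sqrt{2R}\,\|X_0\|$. By (A.3), with high probability,

$$
\|P-P_0\|_F\le CN^{1/3}. \tag{D.2}
$$

Averaging the diagonal over each cluster gives $\mathbb EQ_{ii}=1-\tau+O(N^{-1/6})$. By Lemma A.1,

$$
\max_i|Q_{ii}-(1-\tau)|\prec N^{-1/6}. \tag{D.3}
$$

### D.1 The signal

**Lemma D.1.** $\mu=(1+o(1))R_\star/N+O(N^{-1})$.

*Proof.* Let $Z=\mathrm{diag}(z)$, $\Theta=S^{-1}$ and $m=N-D$. The rows $y_j\sim\mathcal N(0,I+t_jZ)$ of $X$ are independent.

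Fix $j\ne l$, and let $Q'$ project onto the orthogonal complement of the other rows. The $\{j,l\}$ block of $\Theta$ is the inverse of $[y_j\ y_l]^\top Q'[y_j\ y_l]$. The projection $Q'$ is independent of $y_j,y_l$ and differs from $Q$ by a projection of rank two. So (D.3) gives $\operatorname{Tr}(Q'Z)\prec N^{5/6}$.

Concentration of Gaussian quadratic forms now gives $y_j^\top Q'y_j=m+O_\prec(N^{5/6})$ and $y_j^\top Q'y_l\prec\sqrt N$. Also,

$$
\mathbb E\bigl[(y_j^\top Q'y_l)^2\mid Q'\bigr]=\operatorname{Tr}\bigl[Q'(I+t_jZ)Q'(I+t_lZ)\bigr]=m+O_\prec(N^{5/6})+O(N|t_jt_l|).
$$

Inverting the block gives, uniformly in $j\ne l$,

$$
\Theta_{jj}=\frac{1+O_\prec(N^{-1/6})}{m},\qquad\mathbb E[1_{\mathcal G}\Theta_{jl}^2]=\frac{1+o(1)+O(|t_jt_l|)}{m^3}. \tag{D.4}
$$

Put $a=\operatorname{Tr}\Theta$ and $b=\operatorname{Tr}(T\Theta)$. Then $\|M_1-M_2\|_F^2=\operatorname{Tr}(B\Theta B\Theta)$, where

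$$
B=c_1\Sigma_1-c_2\Sigma_2=\frac{2\bigl((1+a)T-bI\bigr)}{(1+a)^2-b^2}.
$$

By (D.4), with high probability $a=D/m+o(1)$ and $b=\operatorname{Tr}T/m+o(\sqrt{R/N})$. Hence $\|B-(2m/N)\tilde T\|_F=o(\sqrt R)$, where

$$
\tilde T=T-\frac{\operatorname{Tr}T}NI=\mathrm{diag}(\tilde t_j).
$$

Now expand $\operatorname{Tr}(\tilde T\Theta\tilde T\Theta)=\sum_{j,l}\tilde t_j\tilde t_l\Theta_{jl}^2$ and apply (D.4). The errors are controlled by $(\sum|\tilde t_j|)^2\le CNR$ and $(\sum|\tilde t_jt_j|)^2\le CR^2=o(NR)$. We obtain

$$
\mathbb E\|M_1-M_2\|_F^2=\frac4{N^2}\left(\operatorname{Tr}\tilde T^2+\frac{(\operatorname{Tr}\tilde T)^2}m+o(R)\right)+O(N^{-3}).
$$

Direct expansion shows that $\operatorname{Tr}\tilde T^2+(\operatorname{Tr}\tilde T)^2/m=R_\star$. ∎

### D.2 The noise

We use the following inequality of Huang and Tropp (2021), specialized to Haar measure on $SO(n)\times SO(n)$. For a smooth function $F$ with symmetric matrix values and $q\ge2$,

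$$
\bigl(\mathbb E\operatorname{Tr}|F-\mathbb EF|^{2q}\bigr)^{1/(2q)}\le\frac{Cq}{\sqrt n}\Bigl(\mathbb E\operatorname{Tr}\Bigl[\sum(\partial_{ab}F)^2\Bigr]^q\Bigr)^{1/(2q)}. \tag{D.5}
$$

The sum runs over pairs $a<b$ in the same block.

**Lemma D.2.** Let $N=2n$, and let $B_0,\Delta_0$ be deterministic symmetric matrices with $\|B_0\|\le2$. Let $O$ be Haar distributed on $SO(n)\times SO(n)$, and put $B=OB_0O^\top$ and $\Delta=O\Delta_0O^\top$. Then $F=B^\circ\odot\Delta^\circ$ satisfies $\|F-\mathbb EF\|\prec\|\Delta_0\|_F/N$.

*Proof.* For vectors $x,y$ and a symmetric matrix $M$,

$$
\sum_{a<b}\bigl(x^\top[\Omega_{ab},M]y\bigr)^2\le2|x|^2|My|^2+2|Mx|^2|y|^2 .
$$

For a unit vector $v$,

$$
e_i^\top(\partial_{ab}F)v=e_i^\top[\Omega_{ab},\Delta]\,D_vB^\circ e_i+e_i^\top[\Omega_{ab},B]\,D_v\Delta^\circ e_i .
$$

Let $h=\max_i|\Delta e_i|$. Then $\|\Delta D_v\|_F\le h$, $\|D_v\Delta^\circ\|_F\le h$ and $\|B^\circ\|\le4$. Squaring and summing over $i,a,b$ gives $\|\sum(\partial_{ab}F)^2\|\le Ch^2$.

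Each $O^\top e_i$ is uniform on the unit sphere of its block. For $q=\lceil\log N\rceil$, this gives $(\mathbb Eh^{2q})^{1/(2q)}\le C\sqrt{q/N}\,\|\Delta_0\|_F$. The lemma follows from (D.5) and Markov's inequality. ∎

**Lemma D.3.** $\Pi(W-\mathbb EW)\Pi=(1-\tau)^{-2}\,\Pi(U_0-\mathbb EU_0)\Pi+O_\prec(N^{-2/3})$.

*Proof.* We first remove the normalization. Let $\bar\Lambda=[\mathbb E\,\mathrm{diag}(Q)]^{-1}$, so that $\Lambda-\bar\Lambda=O_\prec(N^{-1/2})$. By Lemma 1,

$$
W-\bar\Lambda(\mathbb EU)\bar\Lambda=\Lambda(U-\mathbb EU)\Lambda+(\Lambda-\bar\Lambda)(\mathbb EU)\Lambda+\bar\Lambda(\mathbb EU)(\Lambda-\bar\Lambda).
$$

By (D.3), both $\Lambda$ and $\bar\Lambda$ equal $(1-\tau)^{-1}I+O_\prec(N^{-1/6})$. By (D.2), $\|U-U_0\|_F\le2\eta\|P-P_0\|_F\prec N^{-1/6}$. Moreover, $\mathbb EU_0$ is an $O(1/N)$ multiple of $\mathbf 1\mathbf 1^\top-I$. Hence $(\mathbb EU)\Lambda\Pi$ and $\Pi\bar\Lambda(\mathbb EU)$ are $O_\prec(N^{-1/6})$.

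Since $U-\mathbb EU=O_\prec(N^{-1/2})$, we conclude that

$$
\Pi\bigl[W-\bar\Lambda(\mathbb EU)\bar\Lambda\bigr]\Pi=(1-\tau)^{-2}\,\Pi(U-\mathbb EU)\Pi+O_\prec(N^{-2/3}).
$$

Subtracting the expectation of this identity replaces $\bar\Lambda(\mathbb EU)\bar\Lambda$ by $\mathbb EW$.

It remains to show that $F=U-U_0=(P+P_0)^\circ\odot(P-P_0)^\circ$ is within $O_\prec(N^{-2/3})$ of its mean. The joint law of $(P,P_0)$ is invariant under conjugation by $SO(n)\times SO(n)$. Apply an independent rotation of this kind. By Lemma D.2 and (D.2), $F$ is within $O_\prec(N^{-2/3})$ of its average over the rotation, which is invariant under permutations within clusters.

Let $\mathcal A$ denote averaging over those permutations. It contracts the operator norm, so $F-\mathcal AF=O_\prec(N^{-2/3})$. Finally, (A.2) applied to $U$ and $U_0$, with the normalized cluster indicators as test vectors, gives $\mathcal AF-\mathbb EF=O_\prec(N^{-1})$. ∎

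### D.3 The leading eigenvector

Let $H$ be the matrix of Proposition 1 built from $P_0$. With $A=P_0-\tau I$, we have $\Pi(U_0-\mathbb EU_0)\Pi=\Pi(A\odot A)\Pi+O_\prec(N^{-1})$. Combining (D.1) with Lemmas D.1 and D.3 gives

$$
\frac{1-\tau}\tau\sqrt{N/2}\;\Pi W\Pi=H+\theta_Nuu^\top+o_{\mathbb P}(1),\qquad\theta_N\to\theta .
$$

If $\theta=\infty$, comparing the Rayleigh quotients of $\hat v$ and $u$ gives $\theta_N(1-\langle\hat v,u\rangle^2)\le2+o_{\mathbb P}(1)$, as required.

For finite $\theta$ we use the usual rank-one argument (Benaych-Georges and Nadakuditi, 2011). For $\vartheta\ge0$, a number $\lambda>\lambda_{\max}(H)$ is an eigenvalue of $H+\vartheta uu^\top$ exactly when $\vartheta\,u^\top(\lambda-H)^{-1}u=1$. By Proposition 1, $u^\top(\lambda-H)^{-1}u\to(\lambda-\sqrt{\lambda^2-4})/2$ for $\lambda>2$. Hence

$$
\lambda_{\max}(H+\vartheta uu^\top)\to g(\vartheta)=\begin{cases}2&\text{if }\vartheta\le1,\\\vartheta+\vartheta^{-1}&\text{if }\vartheta>1.\end{cases}
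$$

This proves the eigenvalue claim. Using $\hat v$ as a test vector gives, for each fixed $\vartheta\ge0$,

$$
g(\vartheta)\ge g(\theta)+(\vartheta-\theta)\langle\hat v,u\rangle^2-o_{\mathbb P}(1).
$$

Let $\vartheta\to\theta$ from both sides, or from above if $\theta=0$. Then $\langle\hat v,u\rangle^2\to g'(\theta)=(1-\theta^{-2})_+$. ∎

### D.4 Proof of Corollary 1

Pass to a subsequence along which $\theta$ exists. If $\theta=\infty$, the lower bound is immediate. Otherwise $R=O(\sqrt N)$, so $\bar t=\operatorname{Tr}T/D\to0$. Since $r_{12}$ of the $t_j$ equal $\pm1$,

$$
R_\star\ge\sum_j(t_j-\bar t)^2\ge(1-|\bar t|)^2r_{12}.
$$

Thus $\theta\ge\theta_0$. In the isotropic case $R_\star\le R=r_{12}$, so $\theta=\theta_0$. ∎

## Appendix E: The Low-Degree Bound – Proof of Theorem 3

We use the Hermite expansion, as Bandeira et al. (2020) do for spiked Wishart models. The square of the supremum is the sum of the squared $\mathbb P_1$-means of the orthonormal Hermite polynomials of degree at most $k$.

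For $\|T\|,\|T'\|<1$, the likelihood ratios of $\mathcal N(0,I+T)$ and $\mathcal N(0,I+T')$ against $\mathcal N(0,I)$ have inner product $\det(I-TT')^{-1/2}$. Hermite moments of odd degree vanish, and those of degree $2j$ are homogeneous polynomials of degree $j$ in $T$. The identity therefore extends, degree by degree, to $\|T\|=\|T'\|=1$.

It follows that the square of the supremum equals $\mathbb E\sum_{j\le k/2}[\zeta^j]h(\zeta)$, where $T'$ is an independent copy of $T$ and

$$
h(\zeta)=\bigl(e^{a(\zeta)}\cosh b(\zeta)\bigr)^N,\qquad a(\zeta)=\sum_{j\ge2\text{ even}}\frac{p_j\zeta^j}{2j},\qquad b(\zeta)=\sum_{j\text{ odd}}\frac{p_j\zeta^j}{2j},\qquad p_j=\operatorname{Tr}(TT')^j .
$$

Write $T=YJY^\top$ and $T'=Y'JY'^\top$, with $J=\mathrm{diag}(I_{r/2},-I_{r/2})$. We may fix $Y$ and take $Y'=G(G^\top G)^{-1/2}$, where $G$ is a $D\times r$ standard Gaussian matrix. With $B=Y^\top Y'$, we have $p_j=\operatorname{Tr}(JBJB^\top)^j$.

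Since $r=O(\sqrt N)$, the Gaussian singular value bounds give $\|B\|^2\le CN^{-1/2}$ with probability $1-e^{-c\sqrt N}$. Fix $\vartheta$ with $\limsup Nr^2/(2D^2)<\vartheta<1$.

**The term $p_1$.** The matrix $G^\top G$ is rotation invariant and independent of $Y'$, and $\operatorname{Tr}J=0$. Hence $\mathbb E[GJG^\top\mid Y']=D'\,T'$ for a scalar $D'$. Since $\mathbb E\|G^\top G/D-I\|\to0$, we have $D'/D\to1$.

The variable $\operatorname{Tr}(TGJG^\top)$ is a difference of two independent $\chi^2_{r^2/2}$ variables. By Jensen's inequality, for $|t|=o(N)$,

$$
\mathbb Ee^{tp_1}\le(1-4t^2/D'^2)^{-r^2/4}\le e^{2\vartheta t^2/N}.
$$

Consequently,

$$
\mathbb P(|p_1|>x)\le2e^{-Nx^2/(8\vartheta)}\qquad\text{for }0\le x\le N^{-1/4}. \tag{E.1}
$$

**The term $p_2$.** Rotation invariance gives

$$
\mathbb E\,T'_{ij}T'_{kl}=\frac r{D^2+D-2}\Bigl(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}-\tfrac2D\delta_{ij}\delta_{kl}\Bigr).
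$$

Hence $\mathbb Ep_2=O(r^2/D^2)=O(1/N)$. On the convex set $\|B\|^2\le CN^{-1/2}$, the gradient of $p_2$ in $B$ has norm at most $4\sqrt r\,\|B\|^3\le CN^{-1/2}$. Take a bounded Lipschitz extension from this set and apply concentration on $SO(D)$. On this set, $Np_2$ then agrees with a variable whose mean and sub-Gaussian norm are bounded.

**Combining the bounds.** Let $\mathcal E$ be the event that $\|B\|^2\le CN^{-1/2}$ and $|p_1|\le N^{-1/4}$. Then $\mathbb P(\mathcal E^c)\le Ce^{-c\sqrt N}$.

We always have $|p_j|\le r$, so the coefficients of $h$ are dominated by those of $(1-\zeta)^{-Nr/2}$. The contribution of $\mathcal E^c$ is therefore at most $Ce^{Ck\log N-c\sqrt N}=o(1)$.

On $\mathcal E$ we have $|p_j|\le r(CN^{-1/2})^j$. So $h$ is analytic on $|\zeta|\le2$, where $a=\zeta^2p_2/4+O(N^{-3/2})$ and $b=\zeta p_1/2+O(N^{-1})$. Use $|\cosh b|\le e^{|b|^2/2}$ and Cauchy's estimate on the circle $|\zeta|=1+\delta$. This gives

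$$
\sum_j\bigl|[\zeta^j]h\bigr|\le C_\delta\exp\Bigl((1+\delta)^2N\Bigl(\frac{p_1^2}8+\frac{|p_2|}4\Bigr)\Bigr).
$$

Choose $\delta\in(0,1)$ and $q>1$ with $q(1+\delta)^2<1/\vartheta$. By (E.1), the factor involving $p_1$ has a bounded $q$th moment on $\mathcal E$. The factor involving $p_2$ has bounded moments of every fixed order there. Hölder's inequality shows that the contribution of $\mathcal E$ is $O(1)$. ∎
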